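# Semi-Global Stabilization of Nonlinear Systems by Linear Sampled-Data Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask when a nonlinear system can be semi-globally stabilized by a *linear* sampled-data feedback, that is, by holding a time-varying linear combination of present and past state samples, at sampling times chosen by the designer. For real-analytic systems, periodic feedback of this kind achieves semi-global exponential stabilization if and only if the linearization is stabilizable and the system is asymptotically controllable by inputs that depend continuously on the initial state. If neither periodicity nor an exponential rate is required, the second condition alone is necessary and sufficient, provided that the states reachable from the origin span the state space. The first characterization fails for $C^\infty$ systems. For $C^\infty$ driftless systems satisfying the Lie algebra rank condition, we give an explicit linear semi-global stabilizer for any given partition of times.

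## I. INTRODUCTION

This paper concerns the system

$$\dot x=f(x,u),\qquad (x,u)\in\mathbb R^n\times\mathbb R^m,\qquad f(0,0)=0,\tag{1}$$

with $f$ of class $C^\infty$. Inputs are measurable and locally bounded, $\pi(t,\xi,u)$ is the trajectory starting from $\xi$ at time zero, and $B[R]:=\{x:|x|\le R\}$. We often use the following standard fact. If a trajectory exists on a compact interval, then so do those with nearby data, and they depend continuously on the data. Here inputs range over a bounded subset of $L^\infty$ with the $L^1$ distance.

Tsinias and Theodosis [1], [2] study semi-global stabilization of (1) by laws $u=k(t,x(T_i))$, $t\in[T_i,T_{i+1})$. As in [3], the map $k$ is nonlinear and may be discontinuous. In [1, Proposition 2] they propose to assemble it from linear laws attached to different regions. We ask when the whole feedback can be linear.

A *linear sampled-data feedback* consists of times $0=T_0<T_1<\cdots$, with $T_i\to\infty$, and matrices $K_{ij}\in\mathbb R^{m\times n}$. It acts by

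$$u(t)=\sum_{j=0}^{i}K_{ij}\,x(T_j),\qquad t\in[T_i,T_{i+1}).\tag{2}$$

Neither the times nor the matrices depend on the state. The feedback is *periodic* if $T_i=ih$ and, for some $N$, we have $K_{i+N,j+N}=K_{ij}$, with $K_{ij}=0$ unless $\lfloor i/N\rfloor=\lfloor j/N\rfloor$.

We call (1) *Linearly Semi-Globally Asymptotically Stabilizable* (L-SGAS) if for every $R>0$ there are a feedback (2) and $\beta\in KL$ such that

$$|x(t)|\le\beta(|x(0)|,t),\qquad t\ge0,\quad x(0)\in B[R].\tag{3}$$

We call it *Linearly Semi-Globally Exponentially Stabilizable* (L-SGES) if, for every $R$, this can be done with a periodic feedback and $\beta(s,t)=Mse^{-\kappa t}$, where $M,\kappa>0$. As in [1], the initial time is zero. Unlike [1], we allow memory and choose the partition.

The condition we need is asymptotic controllability with continuous dependence on the initial state.

**Property 1:** For every $R>0$ there is $\beta_R\in KL$ such that, for all $T,\varepsilon>0$, some continuous map $v:[0,T]\times B[R]\to\mathbb R^m$ satisfies

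$$|\pi(t,\xi,v(\cdot,\xi))|\le\beta_R(|\xi|,t)+\varepsilon,\qquad t\in[0,T],\quad \xi\in B[R].\tag{4}$$

**Lemma 1:** Each of the following implies Property 1.

(i) System (1) is L-SGAS.

(ii) There is a continuous feedback $u=k(t,x)$ under which all solutions starting at time zero obey a common $KL$ estimate.

(iii) System (1) is affine in $u$ and has a smooth, proper, positive definite control Lyapunov function.

**Proof:** In case (i), the closed-loop input is a step function of $t$ whose values are continuous in $\xi$. Smoothing its jumps gives (4).

In case (ii), approximate $k$ by a smooth map, uniformly on a large compact set. By the Arzelà–Ascoli theorem, the solutions from $B[R]$ of a close enough approximation obey the estimate on $[0,T]$ up to $\varepsilon$. Take for $v$ the inputs along them.

In case (iii), use the feedback of [4], which is smooth off the origin. Cut it off inside a sublevel set of the Lyapunov function contained in $B[\varepsilon]$. This set is forward invariant, and until they reach it the solutions obey a $KL$ estimate independent of $\varepsilon$. •

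**Remark 1:** The results we know on stabilization in the large by linear feedback use a special structure. Examples are triangular dynamics with linear growth [5], cascades and minimum-phase normal forms [6], [7], and linear dynamics with input saturation [8]. The closest idea to ours is that of Miller and Rossi [9] and Miller [10]. For uncertain *linear* plants, they approximate an ideal control law by a linear periodic controller that probes the plant with multiples of measured signals. Lemma 2 below is a nonlinear version of this idea.

**Remark 2:** The hypothesis of [1, Proposition 2] is that $f=A(x)x+B(x)u$ with stabilizable frozen pairs $(A(x),B(x))$. It cannot replace Property 1, and in fact it does not imply asymptotic controllability. Let $J$ be the planar rotation by $\pi/2$, let $B=0$, and put

$$A(x)=(1+|x|^2)J+(|x|^2-1)I-2(Jx)(Jx)'.$$

Every $A(x)$ has trace $-2$ and determinant $2+2|x|^2$, yet the unit circle is invariant. No result of [1] is used below.

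Section II proves the main result, Theorem 1, which gives converses of Lemma 1(i) for analytic systems. Section III applies it to continuously stabilizable systems (Corollary 1), treats smooth driftless systems (Proposition 1), and shows that analyticity cannot be dropped (Proposition 2).

## II. THE MAIN RESULT

Call a state $\xi$ *affine* if

$$\pi(t,\xi,(1-\theta)u+\theta v)=(1-\theta)\pi(t,\xi,u)+\theta\,\pi(t,\xi,v)\tag{5}$$

for all inputs $u,v$ and all $\theta\in[0,1]$, as long as the three trajectories exist.

**Theorem 1 (Main Result):** Let $f$ be real analytic.

(a) System (1) is L-SGES if and only if it has Property 1 and its linearization at the origin is stabilizable.

(b) Assume either that the states reachable from the origin span $\mathbb R^n$, or that no nonzero state is affine. Then (1) is L-SGAS if and only if it has Property 1.

**Remark 3:** The first assumption in (b) holds whenever the accessibility rank condition holds at the origin. We do not know whether (b) is true with both assumptions removed. The theorem is an existence result: its proof uses fast sampling and large gains, and gives no bound on them or on the sensitivity to noise.

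The proof makes the plant carry out the multiplications that the controller cannot perform (Lemma 2). We then identify the constraints that linearity still imposes (Lemma 3), and construct stabilizing inputs that respect them (Lemmas 4 and 5).

A *block* is a finite initial part of (2), with rational times $T_0,\dots,T_N$ and $N\ge0$. An *output* of the block is a linear functional of $x(T_0),\dots,x(T_N)$. Blocks may be run in succession, and earlier outputs may be used as later input values. The result is again a block.

A continuous function $\psi:\mathbb R^n\to\mathbb R$ is *readable* if, for all $R,\delta>0$, there are a block and an output $y$ such that, for every initial state $\xi\in B[R]$,

$$|x(t)-\xi|\le\delta\ \text{ throughout the block},\qquad |y-\psi(\xi)|\le\delta .$$

The coordinate functions are readable, and so are locally uniform limits of readable functions. Finitely many readable functions can be read one after another, because each reading moves the state arbitrarily little. Hence readable functions form a vector space. Let $\mathcal M$ be its subspace of smooth functions.

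For a multi-index $\alpha$, regard the vector field $f_\alpha:=\partial_u^\alpha f(\cdot,0)$ as a differential operator. Define

$$\mathcal C_k:=\{f_{\alpha_1}\cdots f_{\alpha_s}x_j:\ s\ge0,\ |\alpha_1|+\dots+|\alpha_s|=k,\ 1\le j\le n\},\qquad \mathcal L:=\operatorname{span}\mathcal C_0 .$$

The space $\mathcal L$ contains the coordinate functions, and all its elements vanish at the origin.

**Lemma 2:** If $c\in\mathcal C_k$ and $\phi_1,\dots,\phi_k\in\mathcal M$, then $c\,\phi_1\cdots\phi_k\in\mathcal M$. In particular, $\mathcal L\subset\mathcal M$.

**Proof:** We first show that

$$\psi\in\mathcal M,\ \phi\in\mathcal M^m\quad\Longrightarrow\quad D\psi(\cdot)f(\cdot,\phi(\cdot))\in\mathcal M.\tag{6}$$

As $\tau\downarrow0$, the quotient $[\psi(\pi(\tau,\xi,\phi(\xi)))-\psi(\xi)]/\tau$ tends to the function in (6), and the displacement on $[0,\tau]$ tends to zero. Both limits are uniform on $B[R]$. Fix a rational $\tau$ for which both errors are below $\delta/2$.

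Now read $\phi$ and $\psi$ with accuracy $\eta$, hold the value obtained for $\phi$ during time $\tau$, and read $\psi$ again. Take as output the difference of the two readings of $\psi$, divided by $\tau$. Since $\tau$ is fixed, the additional errors tend to zero with $\eta$. This proves (6).

Write $\partial_u^\alpha=\partial_{u_{l_1}}\cdots\partial_{u_{l_a}}$, where $a=|\alpha|$. Apply (6) to $\phi=\sum_i\theta_i\phi_i\mathbf e_{l_i}$, where the $\mathbf e_l$ are the unit vectors of $\mathbb R^m$. The derivative $\partial_{\theta_1}\cdots\partial_{\theta_a}$ at $\theta=0$ is a locally uniform limit of difference quotients. Therefore

$$\phi_1\cdots\phi_a\,f_\alpha\psi\in\mathcal M\qquad\text{for all }\psi,\phi_1,\dots,\phi_a\in\mathcal M.\tag{7}$$

We conclude by induction on $s$, the case $s=0$ being clear. Let $c=f_\alpha c'$ with $c'\in\mathcal C_{k'}$ and $k'=k-|\alpha|$. Put $\psi:=c'\phi_1\cdots\phi_{k'}\in\mathcal M$ and $\Pi:=\phi_{k'+1}\cdots\phi_k$. The product rule gives

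$$c\,\phi_1\cdots\phi_k=\Pi f_\alpha\psi-\sum_{i\le k'}c'\,(\Pi f_\alpha\phi_i)\prod_{l\le k',\ l\ne i}\phi_l .$$

The first term is in $\mathcal M$ by (7). The others are in $\mathcal M$ by (7) and the induction hypothesis. •

For the rest of this section $f$ is analytic. Let

$$\mathcal G:=\{c\,\ell_1\cdots\ell_{k-1}:\ k\ge1,\ c\in\mathcal C_k,\ \ell_i\in\mathcal L\}.$$

By Lemma 2, multiplication by an element of $\mathcal G$ maps $\mathcal M$ into itself.

Fix $R>0$ and put $\bar R:=\max\{1,R\}$. By Frisch's theorem [11], the ring of germs of real-analytic functions along a compact semianalytic set is Noetherian. Apply this on $B[\bar R]\times B[\bar R]$ to the ideal generated by the functions $g(\xi)-g(\xi')$, $g\in\mathcal G$. We obtain a map $q=(q_1,\dots,q_d)$, with $q_i\in\mathcal G$, such that

$$\xi,\xi'\in B[\bar R],\quad q(\xi)=q(\xi')\quad\Longrightarrow\quad g(\xi)=g(\xi')\ \text{ for all }g\in\mathcal G.\tag{8}$$

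We use the same $q$ for all $R\le1$. Note that

$$P(q(\cdot))\,\ell(\cdot)\in\mathcal M\qquad\text{for every polynomial }P\text{ and every }\ell\in\mathcal L.\tag{9}$$

**Lemma 3:** Assume Property 1. The set of affine states is closed, and each nonempty level set $C$ of $q$ in $B[R]$ is of one of two types.

*Type 1:* All states of $C$ are nonzero and not affine. If $\xi_*\in C$ has maximal norm, then every $\xi\in C$ equals $\lambda\xi_*$ with $0<|\lambda|\le1$, and

$$\ell(\xi)=\lambda\ell(\xi_*)\quad(\ell\in\mathcal L),\qquad \pi(t,\xi,\lambda u)=\lambda\,\pi(t,\xi_*,u).\tag{10}$$

*Type 2:* All nonzero states of $C$ are affine. Their trajectories exist for all inputs and all $t\ge0$, and

$$\pi(t,\xi,u)=\pi(t,\xi,0)+W_tu,\qquad \xi\in C\setminus\{0\},\tag{11}$$

where $W_t$ is linear and independent of $\xi$. For each $t\geq 0$, the components of $\xi\mapsto\pi(t,\xi,0)$ are uniform limits on $C$ of elements of $\mathcal L$.

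**Proof:** Let $\Lambda(\xi;\tau,v)$ be the state reached from $\xi$ by applying constant inputs $v_1,\dots,v_s$ for times $\tau_1,\dots,\tau_s$. Consider its Taylor series at $(\tau,v)=0$. The coefficients of the terms of degree $k$ in $v$ are linear combinations of elements of $\mathcal C_k$, evaluated at $\xi$. Every element of $\mathcal C_k$ occurs in this way, up to a nonzero factor, in a term containing $\tau_1\cdots\tau_s$.

Finitely many such maps with the same $\tau$ have a connected common domain: move $\tau_s,\dots,\tau_1$ to zero in this order, and then the input values. Thus a linear identity between their Taylor series holds on the whole common domain. By approximation, it extends from step inputs to all inputs.

In particular, $\xi$ is affine if and only if all elements of all $\mathcal C_k$, $k\ge2$, vanish at $\xi$. So the affine states form a closed set. Moreover, $\xi$ is nonzero and not affine exactly when some element of $\mathcal G$ with $k\ge2$ is nonzero at $\xi$. By (8), this holds for all states of $C$ or for none.

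**Case 1:** It holds for all states of $C$.

Choose $c\in\mathcal C_k$, $k\ge2$, and $\ell_0\in\mathcal L$, both nonzero at $\xi_*$. Put $\psi:=c\,\ell_0^{k-2}$. By (8),

$$\psi(\xi)\ell(\xi)=\psi(\xi_*)\ell(\xi_*),\qquad \ell\in\mathcal L,\quad\xi\in C.$$

Taking $\ell=\ell_0$ shows that $\psi(\xi)\ne0$. The first identity of (10) follows with $\lambda=\psi(\xi_*)/\psi(\xi)$, and it includes $\xi=\lambda\xi_*$.

For $c'\in\mathcal C_{k'}$ with $k'\geq 1$, apply (8) to $c'\ell_0^{k'-1}$. This gives $c'(\xi)=\lambda^{1-k'}c'(\xi_*)$, which we already know for $k'=0$. Hence $\Lambda(\xi;\tau,\lambda v)$ and $\lambda\Lambda(\xi_*;\tau,v)$ have the same Taylor series. This proves the second identity of (10) while both sides exist. It also shows that neither side can escape before the other.

**Case 2:** It holds for no state of $C$.

Let $\xi\in C\setminus\{0\}$, let $T>0$, and let $v$ be any input. Property 1 gives an input $u$ whose trajectory from $\xi$ exists on $[0,T]$. The same is then true of $(1-\theta)u+\theta v$ for small $\theta>0$. By (5), $\pi(\cdot,\xi,v)$ cannot escape on $[0,T]$.

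The series of $\Lambda(\xi;\tau,v)-\Lambda(\xi;\tau,0)$ has only terms of degree one in $v$. Their coefficients are constant on $C$, since $\mathcal C_1\subset\mathcal G$. This proves (11).

Finally, let $\mu$ be a finite signed measure on $C$ that annihilates $\mathcal L$. The function $t\mapsto\int_C\pi(t,\xi,0)\,d\mu(\xi)$ is analytic on $[0,\infty)$, and all its derivatives vanish at zero. It therefore vanishes identically. The Hahn–Banach theorem gives the last assertion. •

The next lemma is a finite-dimensional form of a selection principle of Uspenskij [12]. We include a proof.

**Lemma 4:** Let $Q\subset\mathbb R^d$ be compact and let $E$ be a normed space. For $p\in Q$, let $\Phi_0(p)\subset\dots\subset\Phi_d(p)$ be nonempty subsets of $E$. Assume:

(i) for every compact $S\subset E$ and every $j$, the set $\{p:S\subset\Phi_j(p)\}$ is open in $Q$;

(ii) for $j<d$, every continuous map from the boundary of a $(j+1)$-simplex into $\Phi_j(p)$ extends continuously to the simplex, with values in $\Phi_{j+1}(p)$.

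Then there is a continuous map $p\mapsto e_p$ on $Q$ with $e_p\in\Phi_d(p)$.

**Proof:** Triangulate $\mathbb R^d$ with mesh at most $\varepsilon$. Keep the $d$-simplices meeting $Q$, together with their faces. Order the vertices, so that each simplex is identified with a standard one.

We show by induction that there are $\delta_j>0$ and a finite set $S_j$ of maps, both independent of $\varepsilon$, with the following property. For all small $\varepsilon$, there is a continuous map from the $j$-skeleton to $E$ whose restriction to each $j$-simplex $\sigma$ belongs to $S_j$ and takes values in $\Phi_j(p)$ whenever $\operatorname{dist}(p,\sigma)\le\delta_j$.

By (i) and compactness, there are a finite set $S_0$ and $\delta_0>0$ such that, for each $p_0\in Q$, some element of $S_0$ lies in $\Phi_0(p)$ whenever $|p-p_0|\le2\delta_0$. Every vertex is within $\varepsilon$ of $Q$, so the claim holds for $j=0$.

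Assume it for $j$. Only finitely many maps $b$ on the boundary of the standard $(j+1)$-simplex can be assembled from $S_j$. For each of them, the set

$$Q_b:=\{p_0\in Q:\ b\text{ takes values in }\Phi_j(p)\text{ whenever }p\in Q,\ |p-p_0|<\delta_j/2\}$$

is compact. By (ii) and (i), there are finitely many extensions of these maps, and $\delta_{j+1}>0$, such that for each $p_0\in Q_b$ one of the extensions of $b$ takes values in $\Phi_{j+1}(p)$ whenever $|p-p_0|\le2\delta_{j+1}$.

Each $(j+1)$-simplex lies within $\varepsilon$ of some $p_0\in Q$. If $b$ is its boundary map and $\varepsilon<\min\{\delta_j/2,\delta_{j+1}\}$, then $p_0\in Q_b$, and the corresponding extension has the required property. This completes the induction. For $j=d$, restrict the map to $Q$. •

**Lemma 5:** Let $f$ be analytic and assume Property 1, together with one of the following:

(H1) the origin is locally asymptotically stable for $\dot x=f(x,0)$;

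(H2) no nonzero state is affine.

Then for every $R>0$ there is $\omega(R)>0$ with the following property. For every $r>0$, some block of duration at least one steers $B[R]$ into $\{|x|<r\}$, with $|x(t)|<\omega(R)$ throughout. Under (H2), one can take $\omega(R)\to0$ as $R\to0$.

**Proof:** Put $Q:=q(B[R])$ and $C_p:=q^{-1}(p)\cap B[R]$. We note that, for $U$ open in $B[R]$, the set

$$\{p\in Q:C_p\subset U\}=Q\setminus q(B[R]\setminus U)\tag{12}$$

is open in $Q$.

**Step 1: Level sets of Type 2.** Under (H2) the only such set is $\{0\}$, and this step is omitted. Under (H1), choose $r_*>0$ so that $B[r_*]$ lies in the region of attraction of $\dot x=f(x,0)$. Choose $\tau_*>0$ with $\beta_{\bar R}(R,\tau_*)<r_*/2$.

Let $C_p\ne\{0\}$ be of Type 2. By density, the range of $W_{\tau_*}$ is already attained on continuous inputs that vanish for $t\ge\tau_*$. Choose a linear map $S$ from $\mathbb R^n$ into these inputs such that $W_{\tau_*}S$ is the orthogonal projection onto that range.

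By (11), the input $-S\pi(\tau_*,\xi,0)$ takes $\xi\in C_p$ to the point of least norm reachable at time $\tau_*$. By (4), this norm is less than $r_*/2$. By Lemma 3, some $\ell\in\mathcal L^n$ is within $r_*/2$ of $\pi(\tau_*,\cdot,0)$ on $C_p$. The family of inputs

$$e(\cdot,\xi):=-S\ell(\xi)\tag{13}$$

then steers $C_p$ into $\{|x|<r_*\}$ at time $\tau_*$. For $C_p=\{0\}$ take $e=0$.

By (12), the same family works for all values in a compact neighborhood of $p$. The values of Type 2 form a compact set, since the affine states form a closed set. Hence finitely many families (13) serve all level sets of Type 2. The resulting trajectories are bounded by a common constant $\rho_*$ and tend to zero uniformly.

**Step 2: Choice of constants.** Set $\rho_0:=2\beta_{\bar R}(R,0)$. If Step 1 was needed, increase $\rho_0$ so that it exceeds $\rho_*$. Define

$$\beta^j:=\beta_{\max\{1,\rho_j\}},\qquad \rho_{j+1}:=2\beta^j(\rho_j,0),\qquad \omega(R):=\rho_d .$$

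Then $R<\rho_0<\dots<\rho_d$, and these numbers do not depend on $r$. Under (H2), for small $R$ only $\beta_1$ is used and $d$ is fixed, so $\omega(R)\to0$.

Next choose $r_d:=r\ge r_{d-1}\ge\dots\ge r_0>0$, and then integers $1\le\tau_0<\dots<\tau_d$, such that

$$2\beta^j(r_j,0)\le r_{j+1},\qquad 2\beta_{\bar R}(R,\tau_0)\le r_0,\qquad 2\beta^j(\rho_j,\tau_{j+1}-\tau_j)\le r_{j+1}.\tag{14}$$

We also take $\tau_0$ so large that the trajectories of Step 1 satisfy $|x(t)|<r_0$ for $t\ge\tau_0$. From now on, Property 1 is applied with $T=\tau_d$ and $\varepsilon<\frac12\min\{r_0,\rho_0\}$.

Call an input *$j$-good for $\xi$* if its trajectory from $\xi$ exists on $[0,\tau_d]$ and satisfies

$$|x(t)|<\rho_j\ \text{ on }[0,\tau_d],\qquad |x(t)|<r_j\ \text{ on }[\tau_j,\tau_d].$$

Let $E$ be the closed linear span, in $C([0,\tau_d]\times B[R];\mathbb R^m)$, of the maps $a(t)\ell(\xi)$ with $a$ continuous and $\ell\in\mathcal L$. Define

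$$\Phi_j(p):=\{e\in E:\ e(\cdot,\xi)\text{ is }j\text{-good for every }\xi\in C_p\}.$$

These sets increase with $j$. Condition (i) of Lemma 4 follows from continuous dependence and (12).

**Step 3: The remaining conditions of Lemma 4.** If $C_p$ is of Type 2, then $\Phi_0(p)$ is nonempty by Step 1, or trivially if $C_p=\{0\}$. Each $\Phi_j(p)$ is convex, by (11) and because $e(\cdot,0)=0$. So (ii) holds.

Let $C_p$ be of Type 1. By (10), $e\in\Phi_j(p)$ if and only if $e(\cdot,\xi_*)$ is $j$-good for $\xi_*$. The linear map $e\mapsto e(\cdot,\xi_*)$ has the continuous linear right inverse

$$u\mapsto u(t)\,\langle\xi,\xi_*\rangle/|\xi_*|^2 .$$

Thus $\Phi_0(p)$ is nonempty by (4) and (14). Also, $\Phi_j(p)$ deforms along line segments onto the image, under this right inverse, of the continuous $j$-good inputs for $\xi_*$. It therefore suffices to contract any compact set $S$ of such inputs within the continuous $(j+1)$-good inputs.

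Take $v$ from Property 1 for the radius $\max\{1,\rho_j\}$. For $u\in S$ and $s\in[0,\tau_d]$, let

$$H(u,s)(t):=\begin{cases}u(t),&t<s,\\ v\big(t-s,\pi(s,\xi_*,u)\big),&t\ge s.\end{cases}$$

This input is $(j+1)$-good. Indeed, its trajectory has norm less than $\rho_{j+1}$, and for $t\ge\tau_{j+1}$ there are three possibilities:

- if $t<s$, then $|x(t)|<r_j$;
- if $\tau_j\le s\le t$, then $|x(t)|\le\beta^j(r_j,0)+\varepsilon<r_{j+1}$;
- if $s<\tau_j$, then $|x(t)|\le\beta^j(\rho_j,\tau_{j+1}-\tau_j)+\varepsilon<r_{j+1}$.

The map $H$ is bounded in $L^\infty$ and continuous into $L^1$. Moreover, $H(u,\tau_d)=u$ almost everywhere, and $H(u,0)$ is independent of $u$.

To remove the jump, extend inputs by zero and let $M_\eta u(t):=\eta^{-1}\int_t^{t+\eta}u$. This operator is continuous from $L^1$ to the continuous functions and does not increase the supremum norm. As $\eta\to0$, it tends to the identity uniformly on compact subsets of $L^1$. For small $\eta$, the segment from $u$ to $M_\eta u$, followed by $M_\eta H(u,s)$ with $s$ decreasing to zero, is therefore the required contraction.

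**Step 4: Realization by a block.** Lemma 4 gives a continuous selection $e_p\in\Phi_d(p)$. The map $w(t,\xi):=e_{q(\xi)}(t,\xi)$ is continuous, and $w(\cdot,\xi)$ is $d$-good for every $\xi\in B[R]$.

By a partition of unity on $Q$ and the Weierstrass theorem, $w$ is a uniform limit of finite sums

$$\sum_i a_i(t)\,\psi_i(\xi),\qquad \psi_i=P_i(q)\,\ell_i,$$

where $P_i$ is a polynomial, $\ell_i\in\mathcal L$, and $a_i$ is a step function with rational jump times. A close enough sum is still $d$-good for every $\xi\in B[R]$.

By (9), each $\psi_i$ is readable. Read these functions, obtaining outputs $y_i$, and then apply the input $\sum_i a_i(\cdot)y_i$ for time $\tau_d$. This is a block. If the readings are accurate enough, it has the required properties, by compactness and continuous dependence. •

**Proof of Theorem 1:** Property 1 is necessary in both parts, by Lemma 1. If (1) is L-SGES, differentiate the closed-loop solution with respect to the initial state at zero. This gives a decaying trajectory of the linearization from every initial state, so the linearization is stabilizable. It remains to prove sufficiency.

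(a) Let $(A,B)$ be the linearization, and choose $F$ with $A+BF$ Hurwitz. The usual quadratic Lyapunov estimate gives $h_0,r,M,\kappa>0$ such that, for every $h\le h_0$, the feedback $u=Fx(ih)$, $t\in[ih,(i+1)h)$, yields

$$|x(t)|\le Me^{-\kappa t}|x(0)|,\qquad |x(0)|\le r.\tag{15}$$

The analytic system $\dot x=f(x,Fx+u)$ has Property 1 and satisfies (H1). Lemma 5 gives a block for it that steers $B[R]$ into $\{|x|<r\}$.

Replace the term $Fx(t)$ by $Fx(\lfloor t/h\rfloor h)$, where $h\le h_0$ divides all the times of the block. As $h\to0$, the trajectories converge uniformly for initial states in $B[R]$. For small $h$ we thus obtain a block for (1), with step $h$, that steers $B[R]$ into $B[r]$.

Its trajectories are Lipschitz in $\xi\in B[R]$ and vanish for $\xi=0$. So $|x(t)|\le L|\xi|$ during the block, for some $L$. Append $N'$ steps of the feedback in (15), with $LMe^{-\kappa N'h}\le\frac12$. The extended block at least halves the norm of every state in $B[R]$, and its overshoot is linear in $|\xi|$. Repeating it periodically proves that (1) is L-SGES.

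(b) Assume first that no nonzero state is affine. Concatenate blocks from Lemma 5 that steer $B[2^{-i}R]$ into $B[2^{-i-1}R]$, for $i=0,1,\dots$. Each lasts at least one time unit, so this defines a feedback (2). Since $\omega(2^{-i}R)\to0$, the trajectories from $B[R]$ tend to zero uniformly. On each bounded time interval they are continuous in $\xi$ and vanish for $\xi=0$. These facts give stability and the estimate (3).

Assume now that some nonzero state is affine and that the states reachable from the origin span $\mathbb R^n$. Applying (5) to inputs with a common initial part shows that every state reachable from an affine state is affine. By Property 1 and closedness, the origin is affine.

Hence $\pi(t,0,u)=\theta^{-1}\pi(t,0,\theta u)$ for small $\theta>0$. Letting $\theta\to0$ shows that $\pi(t,0,u)$ is the response of the linearization. The linearization is therefore controllable, and (a) applies. •

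## III. APPLICATIONS

Lemma 1 and Theorem 1 together give the following.

**Corollary 1:** Let $f$ be real analytic. Assume that (1) is globally asymptotically stabilizable by a continuous static or time-periodic feedback, or that it satisfies condition (iii) of Lemma 1. If its linearization is stabilizable, it is L-SGES. If the states reachable from the origin span $\mathbb R^n$, it is L-SGAS.

**Remark 4:** Constant linear gains do not suffice. The scalar system

$$\dot x=-x+(1-x^2)(u+2x-x^3)$$

is stabilized by $u=x^3-2x$ and has a controllable linearization, so it is L-SGES. Under $u=Kx$, stability of the origin requires $K\le-1$, and then $\dot x=10-6K>0$ at $x=2$.

Periodicity cannot be required in Theorem 1(b). The system $\dot x_1=u$, $\dot x_2=x_2-x_1^3$ has a continuous global stabilizer [13], and its states reachable from the origin span $\mathbb R^2$. So it is L-SGAS. Under any periodic feedback (2), however, the linearized period map has the eigenvalue $e^{Nh}>1$.

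We next consider driftless systems

$$\dot x=\sum_{i=1}^m u_ig_i(x),\qquad g_i\in C^\infty.\tag{16}$$

Under the Lie algebra rank condition, Coron [14] proved that these are globally stabilizable by smooth time-periodic nonlinear feedback. Nonlinear sampled-data designs are given, for example, in [15]. The following result needs no analyticity and, as in [1], allows any given partition. Its descent step follows the loop methods of Coron [14] and Sontag [16]. What is new is that this step can be computed linearly from the samples, without a model of the plant.

**Proposition 1:** Fix $n,m,k$ and a partition of times. There is a one-parameter family of feedbacks (2), indexed by $\eta>0$ and depending only on these data, with the following property. Suppose that the Lie brackets of $g_1,\dots,g_m$ of length at most $k$ span $\mathbb R^n$ at every point of $B[R]$. Then, for all sufficiently small $\eta$, the closed loop of (16) satisfies (3) for some $\beta\in KL$. The feedbacks store a bounded number of samples, and they are periodic if the partition is uniform.

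**Proof:** Holding $u=a\mathbf e_i/(T_{l+1}-T_l)$ during $[T_l,T_{l+1})$ produces exactly the flow $e^{ag_i}$. The feedback repeats a fixed cycle of such moves. Let $\xi\in B[R]$ be the sample at the beginning of a cycle. Constants below depend on $R$, $k$ and the $g_i$, but not on $\xi$ or on small $\eta$.

Let $\nu$ run over all lists $(i_0,\dots,i_p;\,l;\,b)$ with $0\le p<k$, $1\le i_0,\dots,i_p\le m$, $1\le l\le n$ and $b\in\{0,1\}^p$. With $\xi$ frozen, put

$$P_\nu:=e^{b_p\eta\xi_lg_{i_p}}\circ\dots\circ e^{b_1\eta\xi_lg_{i_1}},\qquad \Gamma_\nu^a:=P_\nu^{-1}\circ e^{ag_{i_0}}\circ P_\nu .$$

Then $\Gamma_\nu^a$ is the flow of the pulled-back vector field $Y_\nu:=P_\nu^*g_{i_0}$. Set $y_\nu:=\langle Y_\nu(\xi),\xi\rangle$ and $y:=(y_\nu)$. For $X=[g_{i_1},[\dots,[g_{i_p},g_{i_0}]\dots]]$, the mixed finite difference satisfies

$$\sum_{b}(-1)^{p-|b|}\,Y_\nu(\xi)=(\eta\xi_l)^p\big(X(\xi)+O(\eta|\xi|)\big).$$

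By the rank condition and compactness, one of these brackets satisfies $|\langle X(\xi),\xi\rangle|\ge c_0|\xi|$, with $c_0>0$. Choosing $l$ with $|\xi_l|\ge|\xi|/\sqrt n$, we obtain

$$|y|\ge c\,\eta^{k-1}|\xi|^k,\qquad c>0.\tag{17}$$

Fix numbers $\gamma_0,\dots,\gamma_k$ such that $\sum_s\gamma_sP(s)=P'(0)$ for all polynomials $P$ of degree at most $k$. In the first part of the cycle, for every $\nu$, $1\le j\le n$ and $0\le s\le k$, execute $\Gamma_\nu^{s\eta\xi_j}$, record the state, and undo the moves. Each such experiment returns exactly to $\xi$. Form the linear functionals of the samples

$$z_\nu:=\sum_{j=1}^n\sum_{s=0}^k\gamma_s\big[\Gamma_\nu^{s\eta\xi_j}(\xi)\big]_j .$$

Taylor's formula and (17) give

$$z_\nu=\eta y_\nu+O(\eta^{k+1}|\xi|^{k+1})=\eta y_\nu+O(\eta^2|y|).$$

In the second part of the cycle, execute all the maps $\Gamma_\nu^{-z_\nu}$ in succession. The final state is $\xi^+=\xi-\sum_\nu z_\nu Y_\nu(\xi)+O(|z|^2)$. Hence, for small $\eta$,

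$$|\xi^+|^2=|\xi|^2-2\eta|y|^2+O(\eta^2|y|^2)\le|\xi|^2-c^2\eta^{2k-1}|\xi|^{2k}.\tag{18}$$

Every move has an amplitude that is linear in the samples of the current cycle and is $O(\eta|\xi|)$. So the feedback has the form (2), all the flows used exist, and $|x(t)|\le2|\xi|$ during the cycle. Iterating (18) gives (3). •

Our last result shows that, in the presence of drift, smoothness is not enough.

**Proposition 2:** There is a $C^\infty$ single-input control-affine system on $\mathbb R^4$ that is not L-SGAS, although a smooth static feedback makes its origin globally asymptotically and locally exponentially stable.

**Proof:** Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Let $b$ and $c$ be smooth $1$-periodic functions such that

- $0\le b\le1$, $b=1$ on $[0,\frac12]$, and $b\not\equiv1$;
- $c\ge0$, $c=0$ on $[\frac12,1]$, and $\int_0^1c=3$.

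Write $\theta:=-\log|x_1|$ and $\Delta:=x_3-(x_2/x_1)^2$, and consider

$$\begin{aligned}\dot x_1&=-x_1,&\qquad \dot x_3&=\big[1-\chi(x_1x_4)\,b(\theta)\big]u,\\ \dot x_2&=-x_2,& \dot x_4&=-x_4+\chi(x_1x_4)\,\chi(\Delta^2/x_1^2)\,c(\theta)\,x_4,\end{aligned}\tag{19}$$

with the feedback

$$u=-L\big[x_3-\chi(2x_1x_4)(x_2/x_1)^2\big],\qquad L\int_0^1(1-b)=2 .$$

The products containing $\chi(x_1x_4)$ or $\chi(2x_1x_4)$ vanish near $\{x_1=0\}$, and are extended there by zero. Thus the system and the feedback are smooth.

Near the origin the closed loop is linear and Hurwitz. Its solutions exist for all $t\ge0$, since $x_2/x_1$ is constant along those with $x_1\neq0$. The set $\{x_1x_4\le1\}$ is forward invariant, and all solutions in it tend to zero. Suppose that a solution never entered this set. Then $\Delta=O(e^{-2t})$, so $\Delta/x_1\to0$. Eventually $\dot x_4=-x_4$, and so $x_1x_4\to0$, a contradiction. This proves the stability assertions.

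Now take any feedback (2), and the initial states

$$(e^{-6},\ \zeta e^{-6},\ 0,\ 2e^9),\qquad\zeta\in[0,1].$$

Apply the feedback first to the linear time-varying system obtained from (19) by replacing every $\chi$ by $1$ and $\theta$ by $t+6$. Its solutions are affine in $\zeta$ and satisfy $x_1x_4\ge2e^t$.

On $[i,i+\frac12]$ the component $x_3$ is constant, so $\Delta=a_i+a_i'\zeta-\zeta^2$ there, for some numbers $a_i,a_i'$. The set on which a monic quadratic has modulus below $\varepsilon$ has measure at most $2\sqrt{2\varepsilon}$. Hence the values of $\zeta$ for which $|\Delta|<2e^{-i-6}$ on the $i$-th interval, for some $i\ge0$, have total measure at most

$$\sum_{i\ge0}4e^{-(i+6)/2}<1 .$$

For any other $\zeta\in[0,1]$, we have $\chi(x_1x_4)=1$ at all times, and $\chi(\Delta^2/x_1^2)=1$ whenever $c(\theta)\ne0$. The solution of the linear system is then also a closed-loop solution of (19), and it is unbounded. So (19) is not L-SGAS. •
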